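# THE PRICE OF A SINGLE PRIOR IN LOCALIZED PAC-BAYESIAN MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In binary classification with margin $\alpha$, Catoni's localization gives the Gibbs estimator an excess risk of order $d/(\alpha N)$, where $d$ is the localized dimension of the model. We determine how much of this survives when one prior has to cover two models, one of which has localized dimension at most $d$. Assume that $d\ge12$ and $N\ge(d/\alpha)^4$. In the worst case over pairs of models, and up to absolute constants, the best Gibbs estimator on their union loses a factor $\log N$ if its prior is deterministic, and a factor $\log(2/\alpha)$ if its prior may depend on unlabeled patterns. This holds however the temperature is chosen, and the second rate is attained by an explicit prior. We also show that pattern dependent priors can match the better of two localized oracle bounds up to inverse temperatures of order $\alpha^2N$ and no further, against $\alpha N$ for general estimators. For small fixed $\alpha$, this gives a sequence of problems on which hold-out selection has rate $1/N$, while every estimator regularized without the labels, over any set of rules, has a worst case excess risk bounded away from zero.

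*Key words and phrases.* Model selection, Gibbs estimators, localization, data dependent priors, margin condition, lower bounds.

## 1. LOCALIZATION AND THE CHOICE BETWEEN MODELS

**1.1. Introduction.** In McAllester's PAC-Bayesian theorems [14], model selection is almost free: mixing two priors increases the divergence term by at most $\log2$. Catoni [5] sharpened these theorems by *localization*, which measures the divergence from a Gibbs distribution instead of the prior. This removes the factor $\log N$ carried in parametric models by bounds based on the whole partition function (see [15] for a recent bound of that kind).

The parameter set of [5] is meant to be a union of many models. The estimator is the Gibbs posterior of one prior on this union, and in Sections 5 and 6 of that paper the prior may depend on the patterns. Can this prior be chosen so as to inherit the best of the localized bounds of the individual models?

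We show that in general it cannot, and we compute the loss. For a deterministic prior, the non localized bound is already optimal in the worst case. A pattern dependent prior recovers the localized rate when there is no noise, and only part of it otherwise. Our lower bounds concern the risk itself, so no sharper inequality for the same estimators can avoid them.

Later work obtained localized model selection by other means. Audibert [4], Catoni [6] and Alquier [1] compare posteriors through relative bounds, and [6] also introduces a two step localization. These procedures use the labels to measure complexity, and our results show that some such use is necessary. Huang [11] and Ghosal, Lember and van der Vaart [9] remove logarithms from Bayesian rates in structured families by tuning the model weights. Our prior is a pointwise version of this idea which applies to arbitrary models. It divides each prior by a local average of itself, a normalization familiar from diffusion maps [7].

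The closest negative result we know is that of Kearns, Mansour, Ng and Ron [12]. They show that no fixed function of the training error, the complexity index and the sample size selects well in every problem. Here the prior may be tailored to the models, the noise level and the distribution of the patterns. Other obstructions have different causes: the temperature in [10, 17], model dependent margin conditions in [2], and large label sets in [3], where regularizers depending on unlabeled data are also studied. Ruling out regularizers by playing two samples against each other is an idea used by Dauber, Feder, Koren and Livni [8] in stochastic convex optimization.

**1.2. Mathematical framework.** We observe an i.i.d. sample $(X_i,Y_i)_{i=1}^N$ from a distribution $P$ on $\mathcal X\times\{0,1\}$, and write $\mathbb E$ for expectation over the observations. A rule $f:\mathcal X\to\{0,1\}$ has risk $R(f)=P[f(X)\ne Y]$ and empirical risk $r(f)$. Let $f^*$ be a Bayes rule, and put
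$$\overline R(f)=R(f)-R(f^*),\qquad \overline r(f)=r(f)-r(f^*),\qquad D(f)=P[f(X)\ne f^*(X)].$$
We say that $P$ has *margin* $\alpha\in[0,1]$ if $|2P(Y=1|X)-1|\ge\alpha$ almost surely. In this case
$$\alpha D\le\overline R\le D\le1.\tag{1}$$

As in [5], $\rho[h]$ is the integral of $h$ under $\rho$, $\mathcal K$ is the Kullback divergence, and $\pi_{\exp(h)}$ is the probability measure with density proportional to $e^h$ with respect to $\pi$. A *model* is a prior $\pi_m$ on a measurable family of rules. We put
$$\pi_{m,\beta}=(\pi_m)_{\exp(-\beta R)},\qquad L_m(\beta)=\pi_{m,\beta}[\overline R],\qquad d_m=\sup_{\beta>0}\beta L_m(\beta).$$
Thus $L_m(\beta)$ is the excess risk of the oracle appearing in [5, Corollary 3.2]. We call $d_m$ the *localized dimension*. It depends on $P$ and is a variant of the dimensions used in [6]. The function $L_m$ is non increasing, and
$$\int_\beta^\lambda L_m(t)\,dt=\log\pi_m\big[e^{-\beta\overline R}\big]-\log\pi_m\big[e^{-\lambda\overline R}\big].\tag{2}$$

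Given two models, we consider three classes of randomized estimators $\hat\rho$, all carried by the union of the two models.

- $\mathcal E_0$ consists of the Gibbs posteriors $\pi_{\exp(-\lambda r)}$, where $\pi$ is any deterministic prior and $\lambda\in[0,\infty]$ is any function of the observations. The case $\lambda=\infty$ is defined as a limit.
- $\mathcal E_1$ is defined in the same way, but $\pi$ may depend on the *unlabeled information*: the distribution of $X$, the patterns $X_1,\dots,X_N$, and any number of further independent patterns.
- $\mathcal E_2$ consists of all posteriors depending on the sample and the unlabeled information.

Estimators may depend on $\pi_1,\pi_2$, on $N$ and on all numerical parameters. Suprema over $\pi_1,\pi_2$ below range over all finite pattern spaces. The upper bounds will be proved without this finiteness restriction. The sign $\asymp$ means equality up to absolute positive factors.

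**Theorem 1.1.** *Let $0<\alpha\le1$, $d\ge12$ and $N\ge(d/\alpha)^4$. Put*
$$M_j=\sup_{\pi_1,\pi_2}\ \inf_{\hat\rho\in\mathcal E_j}\ \sup_P\ \mathbb E\,\hat\rho[\overline R],$$
*where $P$ ranges over the distributions with margin $\alpha$ such that $\min\{d_1,d_2\}\le d$. Then*
$$M_0\asymp\frac{d\log N}{\alpha N},\qquad M_1\asymp\frac{d\log(2/\alpha)}{\alpha N},\qquad M_2\asymp\frac d{\alpha N}.$$

In large models localization can gain much more than a logarithm, and the loss grows accordingly. To measure it, we localize at inverse temperature $bN$ and consider the asymptotic remainder
$$\Delta_j=\limsup_{N\to\infty}\ \sup_{\pi_1,\pi_2}\ \inf_{\hat\rho\in\mathcal E_j}\ \sup_P\Big(\mathbb E\,\hat\rho[\overline R]-2\min_mL_m(bN)\Big)_+,$$
where $P$ now ranges over all distributions with margin $\alpha$.

**Theorem 1.2.** *Let $0\le\alpha\le1$ and $0<b\le10^{-4}$.*

(a) $\Delta_0\asymp\min\{b/\alpha,\sqrt b\}$.

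(b) $\Delta_1=0$ *if $b\le\alpha^2/1089$, and* $\Delta_1\asymp\sqrt b$ *if $b>10^4\alpha^2$.*

(c) $\Delta_2=0$ *if $b\le\alpha/30$, and* $\Delta_2\asymp b$ *if $b\ge30\alpha$.*

In the examples giving these lower bounds, $\min_mL_m(bN)$ is exponentially small in $N$. They therefore remain valid if the factor $2$ is replaced by any subexponential one. We have not tried to optimize numerical constants.

## 2. LEARNING LEMMAS FOR A UNION OF MODELS

**2.1. A reminder of localization in one model.** This subsection is standard (see [5, 16]). Since $e^u\le1+u+u^2$ for $|u|\le1$, i.i.d. variables $u_i\in[-1,1]$ satisfy
$$\log\mathbb E\exp\Big(\sum_{i=1}^Nu_i\Big)\le N\big(\mathbb Eu_1+\mathbb Eu_1^2\big).\tag{3}$$
Let $\sigma_f=\mathbb 1[f(X)\ne Y]-\mathbb 1[f^*(X)\ne Y]$. It has mean $\overline R(f)$, and $\sigma_f^2=|\sigma_f|=\mathbb 1[f(X)\neq f^*(X)]$ has mean $D(f)$.

**Lemma 2.1.** *For a deterministic prior $\pi$ and $0\le\beta<\lambda\le N$, the posterior $\hat\rho=\pi_{\exp(-\lambda r)}$ satisfies*
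$$\mathbb E\,\hat\rho\Big[(\lambda-\beta)\overline R-\frac{\lambda^2}ND\Big]\le\log\pi\big[e^{-\beta\overline R}\big]-\log\pi\big[e^{-\lambda\overline R}\big].$$

*Proof.* Let $\psi$ be the function integrated on the left. By Jensen's inequality,
$$\hat\rho[\psi]\le\log\pi[e^{\psi-\lambda\overline r}]-\log\pi[e^{-\lambda\overline r}].$$
By (3), $\mathbb Ee^{\psi-\lambda\overline r}\le e^{-\beta\overline R}$, which bounds the mean of the first term. For the second, use the convexity of $h\mapsto\log\pi[e^h]$. □

The same proof applies to a family of randomized rules, with $\sigma_f$, $\overline R$ and $D$ replaced by their averages.

For one model, the choice $\lambda=2\beta=\alpha N/4$ gives $\mathbb E\hat\rho[\overline R]\le2L_m(\alpha N/8)\le16d_m/(\alpha N)$. For two models, the mixture $\pi=(\pi_1+\pi_2)/2$ and the choice $\beta=0$ give the non localized bound
$$\mathbb E\,\hat\rho\Big[\overline R-\frac\lambda ND\Big]\le\frac1\lambda\Big(\log2+\min_m\int_0^\lambda L_m(t)\,dt\Big).\tag{4}$$
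A hold-out step preserves localization.

**Corollary 2.1.** *Let $N\ge2$ and $0<\beta=bN\le N/6$. Some $\hat\rho\in\mathcal E_2$ satisfies, for every $P$,*
$$\mathbb E\hat\rho[\overline R]\le\min_mL_m(\beta)+15b+1/\beta.$$
*If $P$ has margin $\alpha\ge30b$, it also satisfies $\mathbb E\hat\rho[\overline R]\le2\min_mL_m(\beta)+1/\beta$.*

*Proof.* Split the sample into two parts of size at least $N/3$. On the first, form the Gibbs posterior $\hat\rho_m$ of $\pi_m$ at inverse temperature $2\beta$. Lemma 2.1 and (2) give $\mathbb E\hat\rho_m[\overline R-12bD]\le L_m(\beta)$.

On the second, mix $\hat\rho_1$ and $\hat\rho_2$ with Gibbs weights at inverse temperature $\beta$, starting from equal weights. Lemma 2.1, with the pair $(0,\beta)$ in place of $(\beta,\lambda)$, gives
$$\mathbb E\hat\rho[\overline R-3bD]\le\mathbb E\hat\rho_m[\overline R]+(\log2)/\beta.$$
Conclude with $D\le1$ or with $D\le\overline R/\alpha$. □

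**2.2. A prior built from the patterns.** The mixture prior fails because the two models may put very different masses near the best rule. We correct this by normalizing each prior locally, for the distance
$$\widehat D(f,f')=\frac1N\sum_{i=1}^N\mathbb 1[f(X_i)\ne f'(X_i)].$$
The construction works for countably many models $\pi_m$, with positive weights $\mu_m$ summing to one. Put
$$z_m(f)=\int e^{-2\beta\widehat D(f,f')}\pi_m(df'),\qquad\widetilde\pi(df)=\sum_m\mu_m\frac{\pi_m(df)}{z_m(f)}.\tag{5}$$
This measure is finite, since $z_m\ge e^{-2\beta}$. Let $\pi$ be its normalization. It depends on the observations only through $X_1,\dots,X_N$.

**Theorem 2.1.** *Let $0<4\beta\le\lambda\le N/2$, $\kappa=6\beta/\lambda+5\lambda/N$ and $\hat\rho=\pi_{\exp(-\lambda r)}$. For any $P$, put*
$$B=\inf_{m,\nu}\Big\{\nu[\overline R+\kappa D]+\frac{\mathcal K(\nu,\pi_{m,\beta})+\log(1/\mu_m)}\lambda\Big\},$$
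*where $\nu$ ranges over probability measures on rules. Then $\mathbb E\hat\rho[\overline R-\kappa D]\le B$. Moreover, with probability at least $1-\epsilon$,*
$$\hat\rho[\overline R-\kappa D]\le B+\frac3\lambda\log\frac3\epsilon.$$

*Proof.* Write $\gamma=2\beta$, $\widehat D(f)=\widehat D(f,f^*)$ and $z_m^*=z_m(f^*)$. The triangle inequality gives
$$e^{-\gamma\widehat D(f)}z_m^*\le z_m(f)\le e^{\gamma\widehat D(f)}z_m^*.\tag{6}$$
Let $\psi=\lambda(\overline R-\kappa D)$ and $W_1=\widetilde\pi[e^{\psi-\lambda\overline r}]$. By Jensen's inequality,
$$\hat\rho[\psi]\le\log W_1-\log\widetilde\pi[e^{-\lambda\overline r}].\tag{7}$$

We first show that $\mathbb EW_1\le1$. Consider the deterministic measures $\tau_m=(\pi_m)_{\exp(-2\gamma D)}$. Jensen's inequality gives
$$z_m^*\ge\pi_m[e^{-2\gamma D}]\exp\big(\tau_m[2\gamma D-\gamma\widehat D]\big).$$
Together with (6), this shows that
$$W_1\le\sum_m\mu_m\int\exp\big\{\psi(f)+2\gamma D(f)-2\gamma\tau_m[D]+U_m(f)\big\}\,\tau_m(df),\tag{8}$$
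where $U_m(f)=-\lambda\overline r(f)+\gamma\widehat D(f)+\gamma\tau_m[\widehat D]$. This variable is a sum of $N$ independent copies of
$$u=N^{-1}\big(-\lambda\sigma_f+\gamma|\sigma_f|+\gamma\tau_m[|\sigma|]\big).$$
Since $\gamma\le\lambda/2\le N/4$, we have $|u|\le1$ and
$$N\,\mathbb Eu^2\le\frac{2(\lambda+\gamma)^2}ND(f)+\frac{2\gamma^2}N\tau_m[D]\le\frac{5\lambda^2}ND(f)+\gamma\tau_m[D].$$
Therefore, by (3),
$$\log\mathbb Ee^{U_m(f)}\le-\lambda\overline R(f)+\Big(\gamma+\frac{5\lambda^2}N\Big)D(f)+2\gamma\tau_m[D].$$
As $\lambda\kappa=3\gamma+5\lambda^2/N$, the integrand in (8) has mean at most one, as required.

Now fix $m$ and $\nu$ with $\mathcal K(\nu,\pi_m)<\infty$. By (6) and the inequality $\log\pi_m[e^h]\ge\nu[h]-\mathcal K(\nu,\pi_m)$,
$$-\log\widetilde\pi[e^{-\lambda\overline r}]\le\log(1/\mu_m)+\log z_m^*+\nu[\lambda\overline r+\gamma\widehat D]+\mathcal K(\nu,\pi_m).$$
Moreover $\mathcal K(\nu,\pi_m)\le\mathcal K(\nu,\pi_{m,\beta})-\log\pi_m[e^{-\beta\overline R}]$, because $\overline R\ge0$. Thus (7) becomes
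$$\hat\rho[\psi]\le\lambda\nu[\overline R+\kappa D]+\mathcal K(\nu,\pi_{m,\beta})+\log(1/\mu_m)+\log(W_1W_2W_3),$$
where
$$W_2=\frac{z_m^*}{\pi_m[e^{-\beta\overline R}]},\qquad W_3=\exp\big(\nu[\lambda\overline r+\gamma\widehat D]-\lambda\nu[\overline R+\kappa D]\big).$$
We have $\mathbb EW_2\le1$, since
$$\mathbb Ee^{-\gamma\widehat D(f)}\le\exp\big[-N(1-e^{-\gamma/N})D(f)\big]\le e^{-\beta D(f)}\le e^{-\beta\overline R(f)}.$$
We have $\mathbb EW_3\le1$ by (3), since $\gamma+(\lambda+\gamma)^2/N\le\lambda\kappa$.

Each $\log W_i$ therefore has non positive mean, and exceeds $\log(3/\epsilon)$ with probability at most $\epsilon/3$. The other terms are deterministic, so we may let them tend to their infimum. □

**Corollary 2.2.** *If $P$ has margin $\alpha>0$, $\lambda=\alpha N/33$ and $0<\beta\le\alpha^2N/1089$, then*
$$\mathbb E\hat\rho[\overline R]\le\inf_m\Big\{2L_m(\beta)+\frac{50\log(1/\mu_m)}{\alpha N}\Big\}.\tag{9}$$
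*If in addition $\beta=\alpha^2N/1089$, then*
$$\mathbb E\hat\rho[\overline R]\le\inf_m\frac{66d_m+50d_m\log(33/\alpha)+50\log(1/\mu_m)}{\alpha N}.\tag{10}$$
*For any $P$, if $0<\beta\le N/16$ and $\lambda=\sqrt{\beta N}$, then*
$$\mathbb E\hat\rho[\overline R]\le\inf_m\Big\{L_m(\beta)+22\sqrt{\beta/N}+\frac{\log(1/\mu_m)}{\sqrt{\beta N}}\Big\}.\tag{11}$$

*Proof.* In the first two cases $\kappa\le\alpha/3$, so that $\kappa D\le\overline R/3$. In the third, $\kappa=11\sqrt{\beta/N}$. Take $\nu=\pi_{m,\beta}$ for (9) and (11). For (10) take $\nu=\pi_{m,\lambda}$. Then $\nu[\overline R]\le d_m/\lambda$ and, by (2),
$$\mathcal K(\nu,\pi_{m,\beta})\le\int_\beta^\lambda L_m(t)\,dt\le d_m\log(\lambda/\beta).\qquad\square$$

## 3. NOISELESS CLASSIFICATION WITH A DETERMINISTIC PRIOR

**3.1. Two models built from a code.** For every $n$ there is a map $c:\{0,1\}^n\to\{0,1\}^{2n}$ such that $c_j(u)=u_j$ for $j\le n$ and distinct words differ in more than $n/5$ places. This is Varshamov's argument. A random linear map sends some nonzero vector to a word of weight at most $n/5$ with probability at most $2^{n(2H_2(1/10)-1)}<1$, where $H_2$ is the binary entropy in bits. For a map which does not, put $n$ linearly independent coordinates first and use them as the parameter.

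In each of our examples, one of the models will be the uniform prior on rules $f_v$, $v\in\{0,1\}^n$, satisfying
$$\overline R(f_v)=\sum_{j=1}^{2n}w_j\mathbb 1[c_j(v)\ne c_j(u)]\tag{12}$$
for some $u$ and some positive weights $w_j$.

**Lemma 3.1.** *Let $L$ be the function $L_m$ of such a model.*

(i) *For all $\beta$, $\beta L(\beta)\le n\log2$ and $L(\beta)\le2^n\exp(-\beta n\min_jw_j/5)$.*

(ii) *Suppose that $n=sJ$ for positive integers $s,J$ and that, for some $\omega>0$,*
$$w_j=J\omega e^{j/s}\quad(j\le n),\qquad w_j=\omega\quad(j>n).\tag{13}$$
*Then $\beta L(\beta)\le12s$ for all $\beta$.*

*Proof.* Let $Z(\beta)=\sum_ve^{-\beta\overline R(f_v)}\ge1$. By (2), $\beta L(\beta)\le\log[Z(0)/Z(\beta)]\le n\log2$. The other claim in (i) follows from $Z\ge1$, $\overline R\le1$ and the minimum distance of the code.

For (ii), put $Z_0(\beta)=\prod_{j\le n}(1+e^{-\beta w_j})$. The last $n$ coordinates contribute at most $n\omega$ to (12), so that $e^{-\beta n\omega}Z_0\le Z\le Z_0$. By (2),
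$$\tfrac12\beta L(\beta)\le\log Z(\beta/2)-\log Z(\beta).\tag{14}$$
Let $y_j=\beta w_j/2$. If $\beta J\omega>2$, then $y_j\ge e^{j/s}$ for $j\le n$. The right-hand side of (14) is then at most
$$\log Z_0(\beta/2)\le\sum_{j\le n}1/y_j\le s.$$
If $\beta J\omega\le2$, it is at most
$$2s+\sum_{j\le n}\log\frac{1+e^{-y_j}}{1+e^{-2y_j}}\le2s+\sum_{j\le n}y_je^{-y_j}\le2s+\sum_{j\le n}\min\{y_j,1/y_j\}.$$
The $y_j$ form a geometric progression of ratio $e^{1/s}$, so the last sum is at most $2/(1-e^{-1/s})\le4s$. □

Consider the pattern space
$$\mathcal X=\{o\}\cup\big(\{1,2\}\times\{1,\dots,2n\}\times\{0,1\}\big).$$
For $m\in\{1,2\}$ we write $m'=3-m$. Let $f_{m,u}$ be the indicator of
$$S_{m,u}=\{(m,j,c_j(u)):j\le2n\},$$
and let $\pi_m$ be uniform on $\{f_{m,u}:u\in\{0,1\}^n\}$. When $f_{m,u}$ is the target, we call $(m,j,1-c_j(u))$ the $j$-th *marked point*. The marked points separate the target from the other rules of its own model. All the rules of the other model agree with the target on them.

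**3.2. Crossed samples.** We will construct two samples, each fitted by the target of the other at least as well as by its own.

**Lemma 3.2.** *Let $r^1,r^2$ be the empirical risks of two samples, and let $f^1\ne f^2$ be rules on a finite pattern space such that $r^m(f^{m'})\le r^m(f^m)$ for $m=1,2$. For any prior $\pi$ and any $\lambda_1,\lambda_2\in[0,\infty]$, at least one of the posteriors $\hat\rho^m=\pi_{\exp(-\lambda_mr^m)}$ satisfies $\hat\rho^m(\{f^m\})\le1/2$.*

*Proof.* Choose $m$ with $\pi(\{f^m\})\le\pi(\{f^{m'}\})$. Then $\hat\rho^m(\{f^m\})\le\hat\rho^m(\{f^{m'}\})$. □

For the rest of this section only, add to $\mathcal X$ points $t_{m,j}$, for $m=1,2$ and $j\le n$. Put $f_{m,u}(t_{m',j})=0$. Put $f_{m,u}(t_{m,j})=u_j$ if $\sum_iu_i\ge n/2$, and $f_{m,u}(t_{m,j})=1$ otherwise.

Take weights $w_j\ge1/N$ with $\sum_jw_j+n/(4N)\le1$. Under $Q_{m,u}$ the label is always $0$, the $j$-th marked point has mass $w_j$, each $t_{m',j}$ has mass $1/(4N)$, and $o$ has the remaining mass. The margin is $1$, and model $m$ satisfies (12).

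**Theorem 3.1.** *For every $\hat\rho\in\mathcal E_0$, one of the distributions $Q_{m,u}$ gives $\mathbb E\hat\rho[\overline R]\ge(n-8)/(32N)$.*

*Proof.* Under $Q_{m,u}$, every rule of the union other than $f_{m,u}$ has excess risk at least $n/(8N)$.

We construct two samples, indexed by $m$. First decide, independently for $m=1,2$, which observations of sample $m$ fall on each of the points $t_{m',j}$. The law of this choice under $Q_{m,u}^{\otimes N}$ does not depend on $u$. Let $U^{m'}_j=1$ if sample $m$ misses $t_{m',j}$, and $U^{m'}_j=0$ otherwise. Then draw the remaining observations of sample $m$ from $Q_{m,U^m}$, conditioned to avoid these points.

The vector $U^m$ is determined by the first stage of the other sample. Hence, given $U^m=u$, sample $m$ has law $Q_{m,u}^{\otimes N}$.

The number of observations of sample $m$ on the points $t_{m',j}$ is binomial with mean $n/4$. By Chebyshev's inequality it exceeds $n/2$ with probability at most $4/n$. So, with probability at least $1-8/n$, both rules $f^m=f_{m,U^m}$ make no error on either sample.

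By Lemma 3.2, the two mean excess risks add up to at least $(1-8/n)\,n/(16N)$. Each is an average over $u$ of mean excess risks under $Q_{m,u}$, and the result follows. □

## 4. NOISY CLASSIFICATION WITH A PATTERN DEPENDENT PRIOR

**4.1. Crossing through the noise.** The patterns of the previous example reveal the target. We now let the noise play the role of the pattern distribution, which allows the two samples to share their patterns.

Return to the models of Section 3.1. Fix $0<a\le1/80$ and put
$$k=\frac1{1600a^2}\ge4,\qquad p=\frac kN,\qquad\delta=4npa=\frac n{400aN}.$$
Choose $p_j\ge0$ and $h_j\in[a,1]$, for $j\le2n$, such that $6np+\sum_jp_j\le1$. Under $P_{m,u}$ the label is a noisy version of $f_{m,u}(X)$, as follows.

- The $j$-th marked point has mass $p_j$, and its label is flipped with probability $(1-h_j)/2$.
- The $6n$ unmarked points other than $o$ are called *ordinary*. Each has mass $p$, and its label is flipped with probability $(1-a)/2$.
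- The point $o$ has the remaining mass and label $0$.

This distribution has margin $a$ and Bayes rule $f_{m,u}$. Model $m$ satisfies (12) with $w_j=p_jh_j+pa$, so its other rules have excess risk at least $npa/5=\delta/20$. All the rules of model $m'$ have excess risk $\delta$.

We call the family *balanced* if $p_j=p$ for all $j$. The distribution of $X$ is then the same under every $P_{m,u}$.

**Lemma 4.1.** *Let $n\ge19200$. One can construct random vectors $U^1,U^2$ and two samples such that, given $U^m=u$, sample $m$ has law $P_{m,u}^{\otimes N}$, and such that the following holds. With $f^m=f_{m,U^m}$, the variables*
$$G^m=r^m(f^m)-r^m(f^{m'}),\qquad m=1,2,$$
*have the same mean, which is at least $\delta$, and have variance at most $\delta^2/16$. In the balanced case the two samples have the same patterns.*

*Proof.* For $m=1,2$, $x\ne o$ and $i\ge1$, draw independent signs $\xi^m_{x,i}\in\{-1,1\}$ with mean $-a$. Let $k'=\lceil k\rceil$. For $j\le n$, let $U_j^{m'}$ be the value of $e\in\{0,1\}$ maximizing
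$$\sum_{i\le k'}\xi^m_{(m',j,e),i},$$
ties being broken by independent fair coins.

Given these variables, draw the patterns of sample $m$ independently from the pattern distribution of $P_{m,U^m}$. In the balanced case use the same patterns for both samples. Flip the label of the $i$-th occurrence of an ordinary point $x$ in sample $m$ exactly when $\xi^m_{x,i}=1$. Draw the other labels using fresh randomness. Since $U^m$ is independent of $\xi^m$, the samples have the required conditional laws.

The rules $f^1$ and $f^2$ disagree on $S=S_{1,U^1}\cup S_{2,U^2}$. These $4n$ points are ordinary for both samples. If $N_x$ is the number of occurrences of $x$ in sample $m$, then
$$NG^m=\sum_{x\in S}A_x,\qquad A_x=\sum_{i\le N_x}\xi^m_{x,i}.$$
Condition on $(U^1,U^2)$. The sequences $\xi_x^m$, $x\in S$, are then independent of one another and of the patterns. Exactly $n$ of them have been conditioned to win a comparison, an event of probability $1/2$. The others keep their original law.

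*The mean.* By symmetry, each of the first $k'$ terms of a winning sequence has mean $-a+\mathbb E|V|/(2k')$. Here $V$ is the difference of two independent sums of $k'$ unconditioned signs. Its $k'$ increments are symmetric, take values in $\{0,\pm2\}$, and are nonzero with probability $(1-a^2)/2\ge1/3$. Hence $\mathbb EV^4\le3(\mathbb EV^2)^2$, and Hölder's inequality gives
$$\mathbb E|V|\ge\sqrt{\mathbb EV^2/3}\ge\tfrac23\sqrt{k'}.$$
Each $N_x$, $x\in S$, is binomial with mean $k\ge4$, so that
$$\mathbb E\min\{N_x,k'\}\ge k-\tfrac12\mathbb E|N_x-k|\ge k-\tfrac12\sqrt k\ge\tfrac34k.$$
Using $k'\le5k/4$ and $4ak=\sqrt k/10$, we obtain
$$\mathbb E(NG^m)\ge\frac{nk}{4\sqrt{k'}}-4nak\ge\frac{n\sqrt k}5-\frac{n\sqrt k}{10}=N\delta.$$
The exact value of this conditional mean depends neither on $(U^1,U^2)$ nor on $m$. It is therefore enough to bound the conditional variance.

*The variance.* Conditioning on an event of probability $1/2$ at most doubles the mean of $(A_x+aN_x)^2$. Thus, given also the patterns, $NG^m$ has variance at most $2\sum_{x\in S}N_x$, whose mean is $8nk$.

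Let $F$ be the conditional mean of $NG^m$ given the patterns, and let $F_i$ be the same function of the counts with the $i$-th pattern deleted. Then $|F-F_i|\le\mathbb 1(X_i\in S)$. The Efron–Stein inequality gives
$$\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2\le4nk.$$
Altogether $\operatorname{Var}G^m\le12nk/N^2=1200\,\delta^2/n\le\delta^2/16$. □

Since the crossing now holds with room to spare, it also affects estimators which leave the union of the models. We say that a posterior $\hat\rho$ on $\{0,1\}^{\mathcal X}$ is *regularized without labels* if there is a penalty $\Omega$ on posteriors, with values in $\mathbb R\cup\{+\infty\}$ and depending only on the unlabeled information, such that for every $\rho$
$$\rho[r]<\hat\rho[r]\ \Longrightarrow\ \Omega(\rho)>\Omega(\hat\rho).\tag{15}$$
This covers two large families.

- Gibbs posteriors of pattern dependent priors on arbitrary rules, at data dependent temperatures, satisfy (15) with $\Omega=\mathcal K(\cdot,\pi)$. Indeed they are the unique minimizers of $\lambda\rho[r]+\mathcal K(\rho,\pi)$ when $\lambda<\infty$, and when $\lambda=\infty$ the premise forces $\Omega(\rho)=\infty$. The aggregated classifiers of [5, Section 2.3] are included.
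- Minimizers of $r(f)+t\operatorname{pen}(f)$, where $\operatorname{pen}$ does not use the labels and $t>0$ is any function of the data, satisfy (15) with $\Omega(\rho)=\rho[\operatorname{pen}]$.

**Theorem 4.1.** *Let $n\ge19200$.*

(i) *Suppose that $\hat\rho\in\mathcal E_0$, or that the family is balanced and $\hat\rho\in\mathcal E_1$. Then one of the distributions $P_{m,u}$ gives $\mathbb E\hat\rho[\overline R]\ge\delta/100$.*

(ii) *Suppose that the family is balanced, that $a\le1/6400$, and that $\hat\rho$ is regularized without labels. Then one of the distributions $P_{m,u}$ gives $\mathbb E\hat\rho[\overline R]\ge a\delta/8=n/(3200N)$.*

*Proof.* Let $\hat\rho^m$ be the estimator computed from sample $m$ of Lemma 4.1, and let $E_m$ be its mean excess risk. In the balanced case we give both runs the same further patterns. In all cases the two runs then use the same prior, or the same penalty. The maximum over $(m,u)$ of the mean excess risk is at least $(E_1+E_2)/2$.

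(i) By Chebyshev's inequality, $G^1$ and $G^2$ are both positive with probability at least $7/8$. On this event Lemma 3.2 applies. Every rule of the union other than the target has excess risk at least $\delta/20$, so that
$$E_1+E_2\ge\frac78\cdot\frac\delta{40}\ge\frac\delta{50}.$$

(ii) Choose $m$ with $\Omega(\hat\rho^{m'})\le\Omega(\hat\rho^m)$. By (15), $\hat\rho^{m'}[r^m]\ge\hat\rho^m[r^m]$. Since $r^m$ is $1$-Lipschitz for $\widehat D$,
$$\min\{G^1,G^2\}\le\hat\rho^1[\widehat D(\cdot,f^1)]+\hat\rho^2[\widehat D(\cdot,f^2)].\tag{16}$$
The left-hand side equals $\frac12(G^1+G^2-|G^1-G^2|)$, so its mean is at least $3\delta/4$.

For a pattern $x$ of mass $q_x>0$ we have
$$N_x/N\le2q_x+(N_x/N-q_x)^2/(4q_x).$$
Let $T$ be the sum over these patterns of the last term. There are at most $8n+1$ of them, so
$$\mathbb ET=\sum_x\frac{1-q_x}{4N}\le\frac{2n}N=800a\delta\le\frac\delta8.$$
By (1), every rule satisfies $\widehat D(f,f^m)\le2\overline R(f)/a+T$, the excess risk being computed under $P_{m,U^m}$. Taking means in (16) gives
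$$\frac{3\delta}4\le\frac2a(E_1+E_2)+\frac\delta4,$$
that is $E_1+E_2\ge a\delta/4$. □

**4.2. A bound for all estimators.** The remaining ingredient is a classical argument (compare [13]).

**Lemma 4.2.** *Let $0<a\le1$ and $12\le n\le3a^2N$. There are a model and a family of distributions with margin $a$, satisfying (12) with $w_j=1/(6aN)$, on which every estimator has worst case mean excess risk at least $n/(150aN)$.*

*Proof.* Give each of the patterns $1,\dots,2n$ mass $1/(6a^2N)$. Put the remaining mass on a point where the label and all the rules vanish. Let $f_u(j)=c_j(u)$, and flip this label with probability $(1-a)/2$. The pattern distribution does not depend on $u$.

The divergence of such a label from a fair coin is at most $a^2$. For uniform $u$, the mutual information between $u$ and the sample is therefore at most $n/3$.

Draw a rule from $\hat\rho$ and decode it to a nearest codeword. By Fano's inequality, decoding fails with probability at least $1-1/(3\log2)-1/n\ge2/5$. When it fails, the rule differs from $f_u$ on at least $n/10$ of the $2n$ patterns, and its excess risk is at least $n/(60aN)$. □

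## 5. THE MATCHING RATES

**5.1. Proof of Theorem 1.1.** For the upper bound on $M_0$, use (4) with $\lambda=\alpha N/2$, together with
$$\int_0^\lambda\min\{1,d/t\}\,dt=d+d\log(\lambda/d).$$
For $M_1$, use (10). For $M_2$, use Corollary 2.1 with $b=\alpha/30$.

For the lower bound on $M_2$, apply Lemma 4.2 with $a=\alpha$, $n=\lfloor d\rfloor$ and $\pi_1=\pi_2$. The localized dimension is at most $d$ by Lemma 3.1(i). Since $M_0\ge M_1\ge M_2$, this also proves the other two lower bounds whenever their logarithmic factor is below an absolute constant.

In the remaining cases we take $s=\lfloor d/12\rfloor$, $n=sJ$ and the weights (13). By Lemma 3.1(ii), the model containing the target has localized dimension at most $d$.

*The class $\mathcal E_1$.* Let $J=\lfloor\frac12\log(1/\alpha)\rfloor$. We may assume that $\alpha\le1/80$ and $n\ge19200$. In Section 4.1 choose
$$a=\alpha,\qquad\omega=2pa,\qquad p_j=p,\qquad h_j=w_j/p-a.$$
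These choices are admissible, because
$$a\le h_j\le2Je^Ja\le e^{2J}a\le1\qquad\text{and}\qquad8np=\frac{sJ}{200\alpha^2N}\le1.$$
The family is balanced, and Theorem 4.1(i) gives $M_1\ge sJ/(40000\,\alpha N)$.

*The class $\mathcal E_0$.* Let $J=\lfloor\frac14\log N\rfloor$. We may again assume that $n\ge19200$. Since $s\le\alpha N^{1/4}/12$,
$$\sum_jw_j\le sJ\omega(1+Je^J)\le s\omega e^{3J}\le\alpha\omega N/12.$$

If $\alpha\le1/80$, choose $a=\alpha$, $\omega=2pa=1/(800\alpha N)$, $h_j=1$ and $p_j=w_j-pa$. Then $\sum_jp_j\le1/9600$. Also $6np\le6/1600$, because $s/\alpha$, $J$ and $1/\alpha$ are all at most $N^{1/4}$. Theorem 4.1(i) gives $M_0\ge sJ/(40000\,\alpha N)$.

If $\alpha>1/80$, choose $\omega=1/N$, so that $n/(4N)\le\sum_jw_j\le1/12$. Theorem 3.1 gives $M_0\ge(sJ-8)/(32N)$, which has the required order. □

**5.2. Proof of Theorem 1.2.** We have $\int_0^\lambda L_m\le bN+\lambda L_m(bN)$. Thus (4), with $\lambda=\alpha N/2$ or $\lambda=\sqrt b\,N$, gives $\Delta_0\le\min\{4b/\alpha,2\sqrt b\}$. The upper bounds in (b) follow from (9) and (11). Those in (c) follow from Corollary 2.1.

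For the lower bounds in (a) and (b), take $N$ large and $n=\lfloor bN/50\rfloor$. All the weights will satisfy $w_j\ge1/(8n)$. By Lemma 3.1(i),
$$\min_mL_m(bN)\le2^ne^{-bN/40}\le e^{-bN/100}.\tag{17}$$

Suppose first that $b>10^4\alpha^2$. Choose $a=\sqrt{n/(200N)}$, so that $p=1/(8n)$, and take $p_j=p$ and $h_j=1$. Then $a\le10^{-4}$, and $a$ tends to $\sqrt b/100>\alpha$. The family is balanced and $\delta=a/2$. Theorem 4.1(i) gives
$$\Delta_0\ge\Delta_1\ge\sqrt b/20000.$$

Suppose next that $b\le10^4\alpha^2$ and $\alpha\le1/80$. Choose $a=\alpha$, $p_j=1/(8n)$ and $h_j=1$. This is admissible because $np\le1/8$. Theorem 4.1(i) gives $\Delta_0\ge b/(2\cdot10^6\alpha)$.

If $\alpha>1/80$, Theorem 3.1 with $w_j=1/(8n)$ gives $\Delta_0\ge b/1280$. This completes (a) and (b).

For (c), let $b\ge30\alpha$, and apply Lemma 4.2 with $a=b/30$ and $n=\lfloor3a^2N\rfloor$. Lemma 3.1(i) gives $L(bN)\le(2/e)^n$. Therefore $\Delta_2\ge a/50=b/1500$. □

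When the margin is small, the two thresholds leave a window in which no regularization without labels succeeds.

**Corollary 5.1.** *Let $0<\alpha\le10^{-6}$. For all large $N$ there are two finite models and a family of distributions with margin $\alpha$, all having the same pattern distribution, with the following properties.*

- *The hold-out estimator of Corollary 2.1, with $b=\alpha/30$, has mean excess risk at most $31/(\alpha N)$ on the whole family.*
- *Every estimator regularized without labels, over any set of rules, has mean excess risk at least $10^{-7}\alpha$ under some member of the family.*

*Proof.* Here $b=\alpha/30>10^4\alpha^2$, so we may use the balanced family of the previous proof. The first claim follows from Corollary 2.1 and (17). The second follows from Theorem 4.1(ii), since $n/(3200N)$ tends to $\alpha/(4.8\cdot10^6)$. □

## CONCLUSION

With as few as two models, the benefit of localization depends on what the prior may use. A deterministic prior on the union gains nothing over the non localized bound in the worst case. The prior (5) replaces $\log N$ by $\log(2/\alpha)$ and supports localization up to inverse temperatures of order $\alpha^2N$. Up to constants, no prior on the union built from unlabeled information does better. Reaching order $\alpha N$ requires using the labels to compare the complexities of the models.

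These are worst case statements: the models in the lower bounds may vary with $N$, and $d$ is the localized dimension, not the VC dimension. The obstruction beyond $\alpha^2N$ holds for priors on arbitrary rules. The logarithmic lower bounds and the order $\sqrt b$ of the remainder have been proved only for priors carried by the union. We do not know how far these can be reduced by enlarging the set of rules.
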